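\documentclass[a4paper,11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\cqfd}{\hfill $\square$\par\medskip}
\newcommand{\pf}[1]{\noindent{\sc Proof of #1.}}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dK}{d_{\rm Kol}}
\newcommand{\ds}{d_{\rm sm}}
\newcommand{\tr}[1]{\langle #1\rangle}

\begin{document}

\title{On the Distribution of Incomplete \mbox{U-statistics} without Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the distribution of an incomplete \mbox{U-statistic} with a sparse design is asymptotically determined by the number of times each observation is used. Consider two designs with $N$ terms for which these numbers agree and are at most~$\Delta$, and in which no two terms share two observations. The resulting statistics are within Kolmogorov distance $C(\Delta^2/N)^{1/8}$, where $C$ depends only on the order of the kernel. Nothing is assumed about the kernel or the distribution of the data. We also prove that Kolmogorov's uniform limit theorem holds for these statistics: they are uniformly close to sums of i.i.d.\ variables and to infinitely divisible laws. For the three classical schemes that sample $N$ terms at random from $n$ observations, this holds when $N\to\infty$ and $N=o(n^2)$. It can fail when $N$ is of order~$n^2$.
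\end{abstract}

\section{Introduction}
\label{secIntro}

Since Hoeffding~\cite{Hoeff}, \mbox{U-statistics} have been the standard estimators of parameters that are defined through several observations. Let $X_1,X_2,\ldots$ be independent, with a common distribution~$F$ on a measurable space~$\mathcal X$. Fix an integer $\ell\ge2$ and a symmetric measurable kernel $h:\mathcal X^\ell\to\mathbb R$. We do not require $h$ to be integrable. Writing $X_I=(X_v)_{v\in I}$, the complete \mbox{U-statistic} is
$$
U_n:=\binom n\ell^{-1}\sum_{I\subset\{1,\ldots,n\},\,|I|=\ell}h(X_I).
$$

This sum is often too long to compute, and Blom~\cite{Blom} proposed to keep only some of its terms. A \emph{design} is a list $D=(I_1,\ldots,I_N)$ of sets of $\ell$ indices, which we call \emph{tuples}. It defines the incomplete \mbox{U-statistic}
$$
U(D):=\frac{S(D)}N,\qquad\textrm{with}\quad S(D):=\sum_{k=1}^Nh(X_{I_k}).
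$$
The design may be deterministic, or drawn at random independently of the data. Variances and limit laws were obtained in~\cite{Blom}, \cite{BK}, \cite{Jan}, \cite{Lee} and~\cite{Weber}. More recent work deals with high dimensions~\cite{CK}, with kernels that vary with~$n$ (\cite{BJ}, \cite{LT}), and with Berry--Esseen bounds (\cite{Leung}, \cite{MA}). All of these results need at least two moments. D\"urre and Paindaveine~\cite{DP} showed that one moment is enough for consistency in~$L_1$ under the classical sampling schemes, and they bounded the rate. Their work leaves open how $U(D)$ is distributed when the variance is infinite, and which features of the design then matter.

When the variance is finite, designs are compared through it. Call the number $d_v$ of tuples that contain~$v$ the \emph{degree} of~$v$, and call $D$ \emph{linear} if any two tuples share at most one index. For $\ell=2$, this only means that no pair is repeated. A linear design satisfies
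\begin{equation}
\label{variance}
{\rm Var}[S(D)]=N\,{\rm Var}[h(X_1,\ldots,X_\ell)]+{\rm Var}\big[\E[h(X_1,\ldots,X_\ell)|X_1]\big]\sum_vd_v(d_v-1),
\end{equation}
so that its variance depends only on its degrees. We show that the same is approximately true of the whole distribution, whether or not moments exist. Two linear designs with the same degrees, all at most~$\Delta$, satisfy
$$
\sup_{h,F}\ \sup_{t\in\mathbb R}\big|\Prob[U(D)\le t]-\Prob[U(D')\le t]\big|\le C\Big(\frac{\Delta^2}N\Big)^{1/8}.
$$
For example, take $\ell=2$ and let each of $n$ observations be used $d=o(n)$ times. It then makes asymptotically no difference whether the pairs form an expander, a bipartite graph or a union of disjoint cliques. In the last case, $U(D)$ is an average of i.i.d.\ variables. More generally, we reduce the distribution theory of incomplete \mbox{U-statistics} with sparse designs to that of i.i.d.\ sums, and we extend to them Kolmogorov's uniform limit theorem~\cite{Kol}.

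The closest results we know outside the finite-variance theory concern particular kernels. For $h(x_1,x_2)=x_1x_2$ and sparse Bernoulli data, the limit laws in~\cite{BMM} depend on the graph through its degrees and through a dense core. Poisson and normal limits that do not depend on the graph are obtained in~\cite{BDM} for $h(x_1,x_2)=\I[x_1=x_2]$. Stable limits of complete \mbox{U-statistics} go back to~\cite{MalAb}. Our proof borrows three known devices. The choice of a scale by means of concentration functions comes from~\cite{Kol} and~\cite{LeCam}. The removal of observations at which a section of the kernel is large is in the spirit of~\cite{LZ}. Finally, we pass from one design to another by degree-preserving switchings (see, e.g.,~\cite{McKay}), and we add up their effects as in Lindeberg's method.

The paper is organized as follows. Section~\ref{secBound} proves the comparison bound, for designs that are only approximately linear. Section~\ref{secLimits} derives the uniform limit theorem and explicit stable limits. Section~\ref{secSampling} treats the three sampling schemes of~\cite{DP}. Section~\ref{secEx} shows by examples that the conditions on the design cannot be dropped.

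\section{A bound on the Kolmogorov distance between $U(D)$ and $U(D')$}
\label{secBound}

We first describe the designs to which the bound applies. Two tuples $I_k$ and~$I_{k'}$, $k\neq k'$, \emph{overlap} if they share at least two indices. Let $t_k$ be the number of tuples that overlap~$I_k$. Let $w_v$ be the number of ordered pairs of overlapping tuples that both contain~$v$. A possibly random design is \emph{$\rho$-sparse} if its degrees (hence also~$N$) are not random and
$$
d_v^2\le\rho N\qquad\textrm{and}\qquad\E[w_v]\le\rho\,d_v\qquad\textrm{for all }v.
$$
This implies $\rho\ge1/N$ and $\E[\sum_kt_k]\le\ell\rho N$. A linear design with degrees at most~$\Delta$ is $(\Delta^2/N)$-sparse.

We write $\dK(Z,W):=\sup_t|\Prob[Z\le t]-\Prob[W\le t]|$. Throughout, $C$ is a positive constant that depends only on~$\ell$ and may change from line to line.

\begin{theorem}
\label{TheorMain}
Let $D$ and $D'$ be $\rho$-sparse designs with the same degrees. Then, for any distribution~$F$ and any kernel~$h$,
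$$
\dK\big(U(D),U(D')\big)\le C\rho^{1/8}.
$$
\end{theorem}

The proof has three parts. Once a rare set of observations is removed, every kernel is nearly additive at a suitable scale (Lemma~\ref{LemStruct}). For such kernels, switchings have little effect (Lemma~\ref{LemSwitch}). The rare observations contribute an almost independent term whose law depends only on the degrees (Lemma~\ref{LemRare}).

We start with substitutes for the $L_2$ norm and the variance. Let $\tr x:=\min(|x|,1)$ and, with $Z'$ an independent copy of~$Z$, put
$$
\|Z\|_*:=(\E[\tr Z^2])^{1/2},\qquad\V(Z):=\|Z-Z'\|_*^2,\qquad Q(Z):=\sup_t\Prob[t\le Z\le t+1].
$$
Note that $\|\cdot\|_*$ satisfies the triangle inequality. The following facts are classical.

\begin{lemma}
\label{LemFacts}
(i) If $\nu$ is a median of~$Z$, then $\|Z-\nu\|_*^2\le2\V(Z)$.
(ii) If $Z$ is a polynomial of degree at most~$\ell$ in independent uniform signs, then $\min(1,\E[Z^2])\le C\|Z\|_*^2$.
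(iii) If $Z$ is the sum of finitely many independent variables~$Z_i$, and $s:=\sum_i\V(Z_i)$, then
$$
\V(Z)\le s,\qquad\min(1,s)\le C\,\V(Z),\qquad Q(Z)\le Cs^{-1/2}.
$$
\end{lemma}

\pf{Lemma~\ref{LemFacts}}
Part (i) follows from the weak symmetrization inequality. Part (ii) follows from Bonami's inequality $\E[Z^4]\le9^\ell(\E[Z^2])^2$ (see~\cite{Bonami}) and the Paley--Zygmund inequality. For (iii), put $\tilde Z_i=Z_i-Z_i'$. The first bound is obtained by truncating the symmetric variables $\tilde Z_i$ at one. For the second, multiply them by independent signs and use (ii) to get
$$
C\,\V(Z)\ge\E\Big[\min\Big(1,\sum_i\tr{\tilde Z_i}^2\Big)\Big]\ge1-\prod_i(1-\V(Z_i))\ge1-e^{-s}.
$$
The third is Esseen's form~\cite{Esseen} of the Kolmogorov--Rogozin inequality.
\cqfd

Fix a smooth nonincreasing function $f$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$, and let $\ds(Z,W):=\sup_t|\E[f(Z-t)]-\E[f(W-t)]|$. This distance does not increase when an independent variable is added to both arguments. It is at most $\dK(Z,W)$ and at most $C\|Z-W\|_*$. Moreover,
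\begin{equation}
\label{smooth}
\dK(Z,W)\le Q(W)+\min\big\{\ds(Z,W),\,\Prob[|Z-W|>1]\big\}.
\end{equation}

Given a measurable $A\subset\mathcal X$ with $\pi:=F(A)\le1/2$, let $Y_0,Y_1,\ldots$ be independent with distribution $F(\cdot\,|A^c)$, and let $S_0(D):=\sum_kh(Y_{I_k})$. A \emph{decomposition} of~$h$ consists of such a set~$A$ and of an identity
$$
h(x)=\sum_{i=1}^\ell\mu(x_i)+r(x),\qquad r=g+g',
$$
where $g$ and $g'$ are symmetric, $g$ is bounded, and $\E[g(Y_1,\ldots,Y_\ell)|Y_1]=0$. We then put
$$
\eta:=\E[g^2(Y_1,\ldots,Y_\ell)]+\Prob[g'(Y_1,\ldots,Y_\ell)\ne0],\qquad\psi(d):=\V(d\,\mu(Y_1)).
$$
The values of $g$ at tuples that do not overlap are uncorrelated. Hence, for any subfamily $\mathcal K$ of a fixed design,
\begin{equation}
\label{rbound}
\Big\|\sum_{k\in\mathcal K}r(Y_{I_k})\Big\|_*^2\le\eta\sum_{k\in\mathcal K}(1+t_k).
\end{equation}

\begin{lemma}
\label{LemStruct}
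There exists $\varepsilon\in(0,1)$, depending only on~$\ell$, with the following property. Let $B$ be a linear design with $M$ tuples and degrees $b_v\le\Delta\le M$, and assume that $S(B)$ has no atoms. Then, after multiplication by a suitable positive number, $h$ has a decomposition such that
$$
\pi\le\frac\Delta{2M},\qquad\eta\le\frac1M,\qquad\sum_v\psi(b_v)\le1,\qquad\max\{\V(S(B)),\V(S_0(B))\}=\varepsilon.
$$
\end{lemma}

\pf{Lemma~\ref{LemStruct}}
In this proof, $\varepsilon$ is small and the constants $C$ do not depend on it. Since $S(B)$ has no atoms, we can rescale $h$ so that $\V(S(B))=\varepsilon$.

\emph{Step 1: the non-additive part is small in probability.} For pairs $\mathbf x_j=(x_j^+,x_j^-)\in\mathcal X^2$ and signs~$s_j$, expand
$$
h(x_1^{s_1},\ldots,x_\ell^{s_\ell})=\sum_{J\subset\{1,\ldots,\ell\}}\hat h_J(\mathbf x)\prod_{j\in J}s_j,
\qquad\textrm{and let}\quad
\varphi(\mathbf x):=\min\Big(1,\sum_{|J|\ge2}\hat h_J^2(\mathbf x)\Big).
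$$
The function $\varphi$ is symmetric in $\mathbf x_1,\ldots,\mathbf x_\ell$. Generate the data as $X_v=X_v^{s_v}$, from independent pairs $\mathbf X_v$ with law $F\otimes F$ and independent uniform signs. Given the pairs, $S(B)$ is a polynomial in the signs. As $B$ is linear, each monomial of degree at least two comes from a single tuple~$I_k$ of~$B$. Lemma~\ref{LemFacts}(i)--(ii), applied to $S(B)$ minus its median, thus gives
\begin{equation}
\label{step1}
\E\Big[\min\Big(1,\sum_k\varphi(\mathbf X_{I_k})\Big)\Big]\le C\varepsilon.
\end{equation}

\emph{Step 2: it is small in mean outside a rare set.} Consider the symmetric functions $\bar\varphi$ such that $0\le\bar\varphi\le\varphi$ and $q(\mathbf X_1):=\E[\bar\varphi(\mathbf X_1,\ldots,\mathbf X_\ell)|\mathbf X_1]\le1/\Delta$. They form a closed, bounded and convex subset of~$L_2$, so we can pick one with maximal expectation. Let $Z:=\sum_k\bar\varphi(\mathbf X_{I_k})$ and $a:=\E[Z]$. At most $\ell\Delta M$ ordered pairs of tuples share exactly one index, and each contributes $\E[q^2(\mathbf X_1)]\le a/(\Delta M)$ to~$\E[Z^2]$. Hence $\E[Z^2]\le a^2+(\ell+1)a$. By the Cauchy--Schwarz inequality and~(\ref{step1}),
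$$
a^2\le\E\Big[\frac Z{1+Z}\Big]\,\E[Z(1+Z)]\le C\varepsilon\,a(a+\ell+2),
$$
so that $a\le C\varepsilon$. The set $\mathbf A:=\{q>1/(2\Delta)\}\subset\mathcal X^2$ has probability at most $2\Delta a/M$. Let $\chi$ be the indicator that no argument lies in~$\mathbf A$. The function $\bar\varphi+(\varphi-\bar\varphi)\chi/(2\Delta)$ satisfies the same constraints as~$\bar\varphi$. By maximality, $\varphi\chi=\bar\varphi\chi$ almost surely, whence $\E[\varphi\chi]\le a/M$.

\emph{Step 3: the decomposition.} By Fubini's theorem and Markov's inequality, there are $z_1,\ldots,z_\ell\in\mathcal X$ such that $A:=\bigcup_j\{x:(x,z_j)\in\mathbf A\}$ satisfies
$$
F(A)\le\frac{C\varepsilon\Delta}M\le\frac\Delta{2M}
\quad\textrm{and}\quad
\E\big[\varphi((X_1,z_1),\ldots,(X_\ell,z_\ell))\,\I[X_1,\ldots,X_\ell\notin A]\big]\le\frac{C\varepsilon}M.
$$
The quantity
$$
h(x)-h(z)-\sum_{j=1}^\ell\{h(z_1,\ldots,z_{j-1},x_j,z_{j+1},\ldots,z_\ell)-h(z)\}
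$$
is a fixed linear combination of the $\hat h_J((x_1,z_1),\ldots,(x_\ell,z_\ell))$ with $|J|\ge2$. Its average over the permutations of~$x$ has the form $r_0(x)=h(x)-\sum_i\mu_0(x_i)$, and therefore $\|r_0(Y_1,\ldots,Y_\ell)\|_*^2\le C\varepsilon/M$.

Now divide $h$, $\mu_0$ and $r_0$ by the smallest $\tau\ge1$ such that $\V(S_0(B)/\tau)\le\varepsilon$. The bound on~$r_0$ is preserved, and the last claim of the lemma holds. Put $\bar r:=r_0\I[|r_0|\le1]$ and
$$
\mu_1(x):=\E[\bar r(x,Y_2,\ldots,Y_\ell)]-\frac{\ell-1}\ell\,\E[\bar r(Y_1,\ldots,Y_\ell)].
$$
Then $\mu:=\mu_0+\mu_1$, $g(x):=\bar r(x)-\sum_i\mu_1(x_i)$ and $g':=r_0-\bar r$ form a decomposition. Since $g$ is an orthogonal projection of~$\bar r$, we have $\eta\le C\varepsilon/M\le1/M$. By~(\ref{rbound}), $\|S_0(B)-\sum_vb_v\mu(Y_v)\|_*^2\le C\varepsilon$, so that $\V(\sum_vb_v\mu(Y_v))\le C\varepsilon$. Lemma~\ref{LemFacts}(iii) finally yields $\sum_v\psi(b_v)\le1$.
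\cqfd

In the next two lemmas, $D$ and $D'$ are $\rho$-sparse designs with $N$ tuples and the same degrees $d_v\le\Delta$. We assume that $\rho\le1\le\Lambda$ and that $h$ has a decomposition with
\begin{equation}
\label{H}
\Delta^2\le\rho N,\qquad\pi\le\frac{\Lambda\Delta}N,\qquad\eta\le\frac\Lambda N,\qquad\sum_v\psi(d_v)\le\Lambda.
\end{equation}

\begin{lemma}
\label{LemSwitch}
Under~(\ref{H}), $\ds(S_0(D),S_0(D'))\le C(\Lambda^{3/2}\rho^{1/2}+\Lambda^{1/2}\rho^{1/4})$.
\end{lemma}

\pf{Lemma~\ref{LemSwitch}}
We may assume that $N\ge4$. We argue conditionally on the designs and on the permutations introduced below, and we average at the end.

\emph{Step 1: a common intermediate array.} Match the occurrences of each index in~$D$ with its occurrences in~$D'$. This defines an $\ell$-regular bipartite multigraph between the two lists of tuples. By K\H{o}nig's theorem, it splits into $\ell$ perfect matchings. We can therefore write $D$ and $D'$ as $N\times\ell$ arrays, with one tuple per row, whose $j$th columns are permutations of each other for each~$j$. Shuffling the columns of either array by independent uniform permutations gives the same random array in distribution. It is thus enough to compare the array $(a_{kj})$ of~$D$ with its shuffle $\tilde a_{kj}:=a_{\sigma_j(k),j}$. We assign to any array the value
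$$
\sum_vd_v\mu(Y_v)+\sum_kr(Y_{\textrm{row }k}),
$$
where the first sum is the same for all arrays and rows with a repeated entry are omitted from the second. The value of $(a_{kj})$ is~$S_0(D)$.

Let $H_k:=\{a_{kj},\tilde a_{kj}:j\le\ell\}$, and call row~$k$ \emph{bad} if $|H_k|<2\ell$. Let $\tilde t_k$ be the number of $k'\ne k$ with $|H_k\cap H_{k'}|\ge2$. Given at most three other shuffled entries, a shuffled entry equals a prescribed index with probability at most $\Delta/(N-3)$. So the expected number of bad rows is at most~$C\Delta$. The event $|H_k\cap H_{k'}|\ge2$ requires two equalities between disjoint pairs of entries. According to whether none, one or both of them involve a shuffled entry, we obtain
\begin{equation}
\label{ttilde}
\E\Big[\sum_k\tilde t_k\Big]\le\E\Big[\sum_kt_k\Big]+\ell\Delta N\,\frac{C\Delta}N+N^2\,\frac{C\Delta^2}{N^2}\le C\rho N.
\end{equation}

\emph{Step 2: a path between the arrays.} We treat the columns one at a time, and each column one cycle of $\sigma_j$ at a time. For a cycle $k_1$, $k_2=\sigma_j(k_1),\ldots,k_p$, first replace the entry in row~$k_1$ by the extra index~$0$. Then exchange this $0$ successively with the entries in rows $k_2,\ldots,k_p$. Finally, replace it by~$a_{k_1j}$. These moves lead from $(a_{kj})$ to~$(\tilde a_{kj})$. Row~$k$ always lies in $H_k\cup\{0\}$, and it takes part in at most $2\ell$ exchanges.

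Call \emph{cost} of a move the distance $\ds$ between the values before and after it. Any move costs at most $C\sqrt\eta$, because it changes at most two rows. We use this bound for the replacements, and for the exchanges that involve a bad row. A uniform permutation has on average at most $1+\log N$ cycles, so the expected total cost of these moves is at most
\begin{equation}
\label{cost1}
C\sqrt\eta\,(\log N+\Delta)\le C\Lambda^{1/2}\rho^{1/4}.
\end{equation}

\emph{Step 3: the other exchanges.} Suppose that $0$ is exchanged with an index~$v$, in rows $k$ and~$k'$ that are not bad. Let $J$ and~$J'$ be the sets of the remaining entries of these rows, and let $K:=J\cup J'$. Since $v=\tilde a_{kj}=a_{k'j}$, we have $v\notin K$. Fix $t\in\mathbb R$, and let $R+t$ be the value of the array without the terms of rows $k$ and~$k'$. We must bound $|\E[\Theta(R)]|$, where
$$
\Theta(z):=f\big(z+r(Y_v,Y_J)+r(Y_0,Y_{J'})\big)-f\big(z+r(Y_0,Y_J)+r(Y_v,Y_{J'})\big).
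$$
Let $\gamma$ be the sum of the four quantities $\tr{r(\cdot)}$ that correspond to this formula. Then $\E[\gamma^2]\le16\eta$, and $|\Theta|$, $|\Theta'|$, $|\Theta''|$ are all bounded by~$C\gamma$.

Write $R^v$, $R^K$ and $R^{vK}$ for $R$ with $Y_v$, with $Y_K$, or with both replaced by independent copies (the same copies each time). The function $\Theta$ changes sign when $Y_v$ and $Y_0$ are interchanged. As $r$ is symmetric, it also changes sign when $Y_{J\setminus J'}$ and $Y_{J'\setminus J}$ are interchanged. Since $R$ does not involve~$Y_0$, it follows that
$$
\E[\Theta(R^v)]=\E[\Theta(R^K)]=\E[\Theta(R^{vK})]=0.
$$
Put $R_1:=R^K-R^{vK}$, $R_2:=R^v-R^{vK}$ and $R_3:=R-R^v-R^K+R^{vK}$. Then
$$
|\E[\Theta(R)]|=\big|\E[\Theta(R)-\Theta(R^v)-\Theta(R^K)+\Theta(R^{vK})]\big|\le C\,\E\big[\gamma\,(\tr{R_1}\tr{R_2}+\tr{R_3})\big].
$$
Condition on all variables except $Y_0$, $Y_v$ and~$Y_K$. This does not affect the law of~$\gamma$. It makes $R_1$ a function of~$Y_v$ and $R_2$ a function of~$Y_K$, so that they are conditionally independent. Applying the Cauchy--Schwarz inequality conditionally and then unconditionally gives
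$$
|\E[\Theta(R)]|\le C\sqrt\eta\,\big(\|R_1\|_*\|R_2\|_*+\|R_3\|_*\big).
$$
By~(\ref{rbound}), replacing a single $Y_u$ by a copy changes $R$ by a variable whose squared $\|\cdot\|_*$ is at most $C\beta_u$, with
$$
\beta_u:=\psi(d_u)+\eta\sum_{i:\,u\in H_i}(1+\tilde t_i).
$$
Hence $\|R_1\|_*\|R_2\|_*\le C\sum_{u\in H_k\cup H_{k'}}\beta_u$. Only rows that contain both $v$ and an element of~$K$ contribute to~$R_3$, so that $\|R_3\|_*\le4\sqrt\eta\,(\tilde t_k+\tilde t_{k'})$.

Each index lies in at most $2\Delta$ sets~$H_k$. The total cost of these exchanges is therefore at most $C\sqrt\eta\,\Delta\sum_u\beta_u+C\eta\sum_k\tilde t_k$. By (\ref{H}) and~(\ref{ttilde}), its expectation is at most $C\Lambda^{3/2}\rho^{1/2}$. Together with~(\ref{cost1}), this proves the lemma.
\cqfd

\begin{lemma}
\label{LemRare}
Under~(\ref{H}), there is a random variable~$T$, independent of $S_0(D)$ and with a law that depends on~$D$ only through its degrees, such that
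$$
\ds\big(S(D),S_0(D)+T\big)\le C(\Lambda^{-1/2}+\Lambda\rho^{1/2}).
$$
\end{lemma}

\pf{Lemma~\ref{LemRare}}
We may assume that $\pi>0$ and $\Lambda^2\rho\le1$. Let $\mathcal E$ contain each index of positive degree independently with probability~$\pi$. Let the $Z_v$ be independent with law $F(\cdot\,|A)$. Generate the data as $X_v=Z_v$ for $v\in\mathcal E$ and $X_v=Y_v$ otherwise. The event $G$ that no tuple contains two elements of~$\mathcal E$ satisfies $\Prob[G^c]\le\ell^2N\pi^2\le C\Lambda^2\rho$. On~$G$, we have $S(D)=S_0(D)+\tilde T$, with
$$
\tilde T:=\sum_{v\in\mathcal E}\ \sum_{k:\,v\in I_k}\xi_{vk},\qquad\xi_{vk}:=h(Z_v,Y_{I_k\setminus\{v\}})-h(Y_v,Y_{I_k\setminus\{v\}}).
$$
Define $\xi^\circ_{vk}$ in the same way, but with $Y_{I_k\setminus\{v\}}$ replaced by new independent copies for each pair~$(v,k)$. Let $T$ be the corresponding sum. Its law given~$D$ depends only on the degrees.

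\emph{Step 1: separating $\tilde T$ from $S_0(D)$.} Let $\mathcal E^+$ be the union of the tuples that meet~$\mathcal E$. Let $S_0'$ be $S_0(D)$ with the $Y_u$, $u\in\mathcal E^+$, replaced by independent copies. Given~$D$, an index belongs to~$\mathcal E^+$ with probability at most $\ell\Delta\pi$. Lemma~\ref{LemFacts}(iii) and~(\ref{rbound}) thus yield
$$
\|S_0(D)-S_0'\|_*^2\le C\,\E\Big[\sum_{u\in\mathcal E^+}\psi(d_u)+\eta\sum_{k:\,I_k\cap\mathcal E^+\ne\emptyset}(1+t_k)\Big]\le C\Delta\pi\Lambda\le C\Lambda^2\rho.
$$
Let $\mathcal F$ be generated by $D$, $\mathcal E$ and $(Z_v,Y_v)_{v\in\mathcal E}$. Given~$\mathcal F$, the variable $S_0'$ is independent of $(\tilde T,T)$, and its law is that of $S_0(D)$ given~$D$. In particular, $S_0'$ and $T$ are independent. It remains to bound the expectation, on~$G$, of the Kolmogorov distance between the laws of $\tilde T$ and $T$ given~$\mathcal F$.

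\emph{Step 2: comparing $\tilde T$ with $T$.} For $s>0$, let $e_v(s)$ be $\V(\xi_{vk}^\circ/s)$ computed given $(Z_v,Y_v)$. This function is continuous and nonincreasing, and we extend it to $s=0$ by its limit. Put
$$
\tau:=\inf\Big\{s>0:\sum_{v\in\mathcal E}d_ve_v(s)\le\Lambda\Big\},\qquad e_v:=e_v(\tau)\,\I[v\in\mathcal E].
$$
Then $\sum_vd_ve_v\le\Lambda$, with equality if $\tau>0$. Let $\kappa_{vk}$ be the number of other terms $\xi_{uk'}$ of~$\tilde T$ such that $I_{k'}\setminus\{u\}$ meets $I_k\setminus\{v\}$.

Work given~$\mathcal F$, on~$G$. Then $\xi_{vk}$ and $\xi^\circ_{vk}$ have the same law. Each term with $\kappa_{vk}=0$ is independent of all the others, so these terms can be taken equal in $\tilde T$ and~$T$. Center the remaining terms at their medians and truncate them at~$\tau$. Medians and truncated means cancel in $\tilde T-T$, and a covariance is at most half the sum of the two variances. Lemma~\ref{LemFacts}(i) and Chebyshev's inequality therefore give
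$$
\Prob[|\tilde T-T|>\tau\,|\,\mathcal F]\le C\sum_{v\in\mathcal E}e_v\sum_{k:\,v\in I_k}\kappa_{vk}.
$$
(If $\tau=0$, truncate at $s$ and let $s\downarrow0$.) If $\tau>0$, Lemma~\ref{LemFacts}(iii) gives $Q(T/\tau)\le C\Lambda^{-1/2}$ conditionally. In both cases, by~(\ref{smooth}), the conditional Kolmogorov distance is at most $C\Lambda^{-1/2}$ plus the right-hand side above.

Let $p_{vu}$ count the pairs $(k,k')$ such that $v\in I_k$, $u\in I_{k'}$ and $I_k\cap I_{k'}\ne\emptyset$. Then
$$
\sum_{k:\,v\in I_k}\kappa_{vk}\le w_v+\sum_{u\in\mathcal E\setminus\{v\}}p_{vu}\qquad\textrm{and}\qquad\sum_up_{vu}\le\ell^2\Delta d_v.
$$
The pair $(e_v,\mathcal E)$ is independent of~$D$. Adding an index $u\ne v$ to~$\mathcal E$ can only increase~$\tau$, so that $\E[e_v\I[u\in\mathcal E]]\le\pi\E[e_v]$. Consequently,
$$
\E\Big[\sum_{v\in\mathcal E}e_v\sum_{k:\,v\in I_k}\kappa_{vk}\Big]\le(\rho+\ell^2\Delta\pi)\sum_vd_v\E[e_v]\le C\Lambda^2\rho.
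$$
Since $\Lambda^2\rho\le\Lambda\rho^{1/2}$, the lemma follows.
\cqfd

We now compare a design with one made of identical independent blocks. We let the degrees differ slightly, which will also be useful in Section~\ref{secSampling}.

\begin{proposition}
\label{PropBlocks}
Let $D^*$ consist of $m$ copies of a linear design~$B$ on disjoint sets of indices. Assume that it has $N^*$ tuples and degrees $d_v^*\le\Delta$, with $m^4\Delta^2\le N^*$. For any $F$ and~$h$, there is $c\in\mathbb R$ with the following property. If a possibly random design $D$ has $N$ tuples and non-random degrees $d_v\le\Delta$, and if $\E[w_v]\le m^{-4}d_v$ for all~$v$, then, with $\delta:=\sum_v|d_v-d_v^*|$,
\begin{equation}
\label{blocks}
\dK\big(S(D),S(D^*)+c(N-N^*)\big)\le C\bigg\{\frac1{\sqrt m}+\Big(\frac{m\Delta\delta}{N^*}\Big)^{1/2}\bigg\}.
\end{equation}
\end{proposition}

\pf{Proposition~\ref{PropBlocks}}
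We only need to consider designs with $m\Delta\delta\le N^*$. Assume first that $S(B)$ has no atoms. Rescale and decompose~$h$ as in Lemma~\ref{LemStruct}, with $M=N^*/m$. Then $\pi\le m\Delta/N^*$, $\eta\le m/N^*$ and $\sum_v\psi(d_v^*)\le m$. For integers $0\le j\le\Delta$, we have
$$
\frac j\Delta\,\tr{\sqrt\Delta\,x}^2\le\tr{jx}^2\le j\,\tr{\sqrt\Delta\,x}^2.
$$
Summing the first inequality over $j=d_v^*$, and then using the second, gives
\begin{equation}
\label{zeta}
\zeta:=\V(\sqrt\Delta\,\mu(Y_1))\le\frac{m\Delta}{N^*}\qquad\textrm{and}\qquad\psi(j)\le j\zeta.
\end{equation}
Let $\nu$ be a median of~$\mu(Y_1)$, and define $c$ by
$$
c/\ell:=\nu+\E\big[(\mu(Y_1)-\nu)\,\I[|\mu(Y_1)-\nu|\le\Delta^{-1/2}]\big].
$$
Subtracting $c$ from~$h$ and $c/\ell$ from~$\mu$, we may assume that $c=0$.

We next equalize the degrees. In each of $D$ and~$D^*$, raise the degree of every~$v$ to $\max(d_v,d_v^*)$ by adding tuples made of~$v$ and of $\ell-1$ new indices. Then add to the shorter design tuples made of new indices only, until both have the same length. Each new index is used once, so both designs receive the same number of them, and we give them the same labels. We obtain $m^{-4}$-sparse designs $D_1\supset D$ and $D_2\supset D^*$ with the same degrees, and with between $N^*$ and $3N^*$ tuples.

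In either case, the added tuples form a linear design~$D^\circ$ with at most $2\delta$ tuples and with degrees $j_v\le\Delta$. Truncating $\mu(Y_v)-\nu$ at $\Delta^{-1/2}$ and using $c=0$, we get $\|\sum_vj_v\mu(Y_v)\|_*^2\le2\zeta\sum_vj_v$. Moreover, $S(D^\circ)$ and $S_0(D^\circ)$ can be coupled so that they differ with probability at most $2\ell\delta\pi$. With (\ref{rbound}) and~(\ref{zeta}), this yields
\begin{equation}
\label{added}
\|S_0(D^\circ)\|_*^2+\|S(D^\circ)\|_*^2\le C\,\frac{m\Delta\delta}{N^*}.
\end{equation}

Since $\psi(d+j)\le2\psi(d)+2\psi(j)$, it follows from~(\ref{zeta}) that $D_1$ and $D_2$ satisfy~(\ref{H}) with $\rho=m^{-4}$ and $\Lambda=Cm$. The bounds in Lemmas~\ref{LemSwitch} and~\ref{LemRare} are then at most $Cm^{-1/2}$. In view of~(\ref{added}), the variables
$$
S(D),\ \ S(D_1),\ \ S_0(D_1)+T,\ \ S_0(D_2)+T,\ \ S(D_2),\ \ S(D^*),\ \ S_0(D^*)+T
$$
are all within the right-hand side of~(\ref{blocks}) of each other for~$\ds$. One of $S(D^*)$ and $S_0(D^*)$ is a sum of $m$ independent variables with $\V=\varepsilon$. By Lemma~\ref{LemFacts}(iii), one of the last two variables in the list, $W$ say, has $Q(W)\le Cm^{-1/2}$. Applying~(\ref{smooth}) to $(S(D),W)$ and to $(S(D^*),W)$ proves~(\ref{blocks}).

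If $S(B)$ has atoms, attach an independent standard normal variable to each observation, and add to~$h$ the sum of these variables over its arguments, multiplied by $s>0$. The first part provides a constant~$c_s$. Let $s\to0$, and recall that $\dK$ is lower semicontinuous under weak convergence. If $c_s$ has a finite limit point, take it as~$c$. Otherwise $|c_s|\to\infty$, so the right-hand side of~(\ref{blocks}) is at least one whenever $N\ne N^*$, and any $c$ will do.
\cqfd

\begin{lemma}
\label{LemExist}
Let $\Delta\ge d_1\ge d_2\ge\ldots$ be nonnegative integers with sum~$\ell N$. Let $m\ge\ell$ satisfy $2m^4\Delta^2\le N$. Then there is a design $D^*$ as in Proposition~\ref{PropBlocks} such that $N^*\ge N/2$ and $\sum_v|d_v-d_v^*|\le2\ell m\Delta$.
\end{lemma}

\pf{Lemma~\ref{LemExist}}
Start from $b_i:=d_{im}$, and decrease these numbers by less than~$\ell$ in total so that their sum is a multiple $\ell M$ of~$\ell$. Put $d_v^*:=b_{\lceil v/m\rceil}\le d_v$. By telescoping, $\sum_v(d_v-d_v^*)\le m(\Delta+\ell)\le2\ell m\Delta$. Hence $N^*:=mM\ge N/2$ and $M\ge m^3\Delta^2>\ell^2\Delta^2$.

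It remains to find a linear design with degrees~$b_i$. Fill an $M\times\ell$ array with $b_i$ copies of each~$i$. Call two indices adjacent if they are equal or appear in a common row. For any row, at most $\ell^2\Delta^2<M$ rows contain an index adjacent to one of its entries. So any entry can be exchanged with an entry of a row that contains no such index. Applied to an entry that is repeated in its row, this exchange reduces the number of repetitions within rows. Once none is left, apply it to an entry shared by two overlapping rows. This creates no repetition, and it reduces the number of coincidences between pairs of entries in different rows. The process therefore ends with a linear design.
\cqfd

\pf{Theorem~\ref{TheorMain}}
Let $\Delta:=\max_vd_v$ and $m:=\lfloor(2\rho)^{-1/4}\rfloor$. We may assume that $m\ge\ell$, since the result is trivial otherwise. Label the indices by decreasing degree, and take $D^*$ from Lemma~\ref{LemExist}. As $m\Delta\delta/N^*\le2\ell m^{-2}$, Proposition~\ref{PropBlocks} gives
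\begin{equation}
\label{final}
\dK\big(S(D),S(D^*)+c(N-N^*)\big)\le Cm^{-1/2}\le C\rho^{1/8}.
\end{equation}
The same bound holds for~$D'$, with the same~$c$, and the result follows.
\cqfd

Because the bound is uniform in the kernel, it carries over to some nonlinear estimators. The $k$th smallest of the values $h(X_{I_1}),\ldots,h(X_{I_N})$ is at most~$t$ if and only if $\sum_i\I[h(X_{I_i})\le t]\ge k$. Theorem~\ref{TheorMain} therefore holds as it stands for incomplete \mbox{U-quantiles}, such as the reduced Hodges--Lehmann estimator of~\cite{BK}, without any smoothness assumption.

\section{Limit distributions}
\label{secLimits}

Kolmogorov~\cite{Kol} proved that a sum of many i.i.d.\ variables is close to an infinitely divisible law, uniformly in the distribution of the summands. Arak~\cite{Arak} showed that, for $m$ summands, the Kolmogorov distance is at most an absolute constant times~$m^{-2/3}$. Incomplete \mbox{U-statistics} obey a theorem of the same kind.

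\begin{theorem}
\label{TheorUnif}
Let $D$ be $\rho$-sparse, with $\rho\le1/2$, and let $m=\lfloor(2\rho)^{-1/4}\rfloor$. For any $F$ and~$h$, there are i.i.d.\ variables $W_1,\ldots,W_m$ and an infinitely divisible variable~$W$ such that
$$
\dK\big(U(D),W_1+\cdots+W_m\big)+\dK\big(U(D),W\big)\le C\rho^{1/8}.
$$
\end{theorem}

\pf{Theorem~\ref{TheorUnif}}
We may again assume that $m\ge\ell$. Let the $W_i$ be independent copies of $\{S(B)+c(N-N^*)/m\}/N$. The result follows from~(\ref{final}) and Arak's bound.
\cqfd

Consider $\rho_n$-sparse designs $D_n$ with $\rho_n\to0$, and let $h$ and~$F$ depend on~$n$ in an arbitrary way. The infinitely divisible laws form a weakly closed class, so every limit law of $(U(D_n)-b_n)/a_n$ is infinitely divisible. By Theorem~\ref{TheorMain}, the existence of a limit, the limit itself and the norming constants are the same for all such designs with given degrees. We may thus replace a design by the most convenient one. We describe two choices.

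The first is a union of cliques, which gives the divide-and-conquer estimator of~\cite{LinXi}. Theorem~\ref{TheorMain}, with $\rho=2d/n$, yields the following result.

\begin{corollary}
\label{CorCliques}
Let $\ell=2$ and $n=q(d+1)$. Let $D$ be any design of distinct pairs in which each of $n$ observations is used $d$ times. Let $U_{d+1}^{(1)},\ldots,U_{d+1}^{(q)}$ be independent complete \mbox{U-statistics}, each based on $d+1$ observations. Then, for any $F$ and~$h$,
$$
\dK\Big(U(D),\frac1q\sum_{i=1}^qU_{d+1}^{(i)}\Big)\le C\Big(\frac dn\Big)^{1/8}.
$$
\end{corollary}

When $d=o(n)$, the classical criteria for triangular arrays of i.i.d.\ variables (see~\cite{Petrov}, Chapter~IV), applied to~$U_{d+1}$, are thus necessary and sufficient for the convergence of~$U(D)$. For instance, fix $d$, $F$ and~$h$, and let $q\to\infty$. Then $U(D)$ has a non-degenerate limit after an affine normalization if and only if $U_{d+1}$ lies in the domain of attraction of a normal or stable law.

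The second choice is a union of stars, and it works for any~$\ell$. Let $\Sigma_j$ be the sum of $h$ over $j$ tuples that have one index in common and are otherwise disjoint. Add to a $\rho$-sparse design~$D$ a further $(\ell-1)N$ disjoint tuples of new indices. The result has the degrees~$d_v$, together with $\ell(\ell-1)N$ degrees equal to one. So does a disjoint union of stars with $d_v$ tuples each. Theorem~\ref{TheorMain} therefore gives
\begin{equation}
\label{stars}
\dK\Big(S(D)+\sum_{i=1}^{(\ell-1)N}\Sigma_1^{(i)},\ \sum_v\Sigma_{d_v}^{(v)}\Big)\le C\rho^{1/8},
\end{equation}
where superscripts denote independent copies, independent of~$S(D)$. This leads to an infinite-variance counterpart of~(\ref{variance}).

\begin{corollary}
\label{CorStable}
Fix $F$, $h$, $\Delta$ and $\alpha\in(0,2)$. Let $D_N$ be linear designs with $N$ tuples and degrees at most~$\Delta$, in which $(\lambda_j+o(1))N$ indices have degree~$j$. Assume that, for some $a_N\to\infty$,
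$$
N\,\Prob[\pm\Sigma_j>a_Nx]\to c_j^\pm x^{-\alpha}\qquad(x>0,\ 1\le j\le\Delta),
$$
with $c_1^++c_1^->0$. Then, for suitable~$b_N$, the variables $(S(D_N)-b_N)/a_N$ converge to an $\alpha$-stable law (possibly degenerate) whose L\'evy measure has right and left tails
$$
\Big\{\sum_{j=1}^\Delta\lambda_jc_j^\pm-(\ell-1)c_1^\pm\Big\}\,x^{-\alpha}.
$$
\end{corollary}

\pf{Corollary~\ref{CorStable}}
The tail of $|\Sigma_1|$ is regularly varying, and $\Prob[|\Sigma_j|>x]\le j\Prob[|\Sigma_1|>x/j]$. The stable limit theorem thus applies to both sums of independent variables in~(\ref{stars}). After centering and division by~$a_N$, they converge to $\alpha$-stable laws with tail constants $(\ell-1)c_1^\pm$ and $\sum_j\lambda_jc_j^\pm$. Stable characteristic functions do not vanish. Hence (\ref{stars}) and L\'evy's continuity theorem show that $(S(D_N)-b_N)/a_N$ has a limit, whose convolution with the first stable law is the second one. This limit is infinitely divisible by Theorem~\ref{TheorUnif}. The uniqueness of the L\'evy--Khintchine representation then identifies it.
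\cqfd

As an example, take $h(x_1,x_2)=|x_1-x_2|$ and Student observations with $\alpha\in(1,2)$ degrees of freedom, as in the simulations of~\cite{DP}. If $N\Prob[|X_1|>a_N]\to1$, then $c_j^+=j^\alpha+j$ and $c_j^-=0$. Since $\sum_jj\lambda_j=2$, the right tail constant of the limit is $\sum_j\lambda_jj^\alpha$.

\section{Extensions to random sampling schemes}
\label{secSampling}

We turn to the schemes considered in~\cite{DP} and~\cite{Jan}, whose degrees are random. Let $2\le N\le\binom n\ell$. The tuples are selected among the subsets of $\{1,\ldots,n\}$ in one of the following ways.
\begin{itemize}
\item \emph{Sampling with replacement:} $N$ tuples are drawn independently and uniformly.
\item \emph{Sampling without replacement:} $N$ distinct tuples are drawn uniformly.
\item \emph{Bernoulli sampling:} each tuple is kept independently with probability $N/\binom n\ell$.
\end{itemize}
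Denote the resulting sums by $S_N^{\rm w}$, $S_N^{\rm wo}$ and~$S_N^{\rm B}$, and their ratios to~$N$ by $U^{\rm w}_{n,N}$, $U^{\rm wo}_{n,N}$ and~$U^{\rm B}_{n,N}$.

\begin{theorem}
\label{TheorSampling}
Let $\rho:=N/n^2+(\log N)^2/N$. For any $F$ and~$h$, each of these three statistics is within Kolmogorov distance $C\rho^{1/8}$ of an infinitely divisible law. Moreover, there is $c\in\mathbb R$ such that
$$
\dK\big(U_{n,N}^{\rm wo},U_{n,N}^{\rm w}\big)+\dK\Big(U_{n,N}^{\rm B},\,U_{n,N}^{\rm w}+c\,\frac{\Pi-N}N\Big)\le C\rho^{1/8},
$$
where $\Pi$ is an independent Poisson variable with mean~$N$.
\end{theorem}

\pf{Theorem~\ref{TheorSampling}}
We may assume that $\rho$ is small, so that $N$ and $n$ are large. Put $\bar d:=\ell N/n$ and $\Delta:=\lceil9(\bar d+\log N)\rceil$, and note that $\Delta^2\le C\rho N$. Let $m:=\lfloor c_0\rho^{-1/4}\rfloor$, where $c_0>0$ is small and depends only on~$\ell$. In Steps 1 and~2, we draw $N'$ tuples with replacement, where $|N'-N|\le N/2$.

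\emph{Step 1: degrees.} Each degree is ${\rm Bin}(N',\ell/n)$. By Chernoff's bound,
$$
\Prob[\max_vd_v>\Delta]\le\sum_v\E[d_v\I[d_v>\Delta]]=\ell N'\,\Prob[{\rm Bin}(N'-1,\ell/n)\ge\Delta]\le\ell N'2^{-\Delta}\le\frac CN.
$$
Take $N'=N$ for the moment. Let $n_j$ count the degrees that are at least~$j$, and put $p_j:=\Prob[d_1\ge j]$. Given $d_u=i$, the degree of $v\ne u$ is the sum of independent ${\rm Bin}(i,\frac{\ell-1}{n-1})$ and ${\rm Bin}(N-i,\frac\ell{n-1})$ variables, which is stochastically decreasing in~$i$. Hence ${\rm Var}[n_j]\le np_j(1-p_j)$. We also have
$$
\sum_{j\ge1}\sqrt{p_j(1-p_j)}\le C\sqrt{\bar d}.
$$
For $\bar d\le1$, this follows from $p_j\le\bar d/j!$. For $\bar d>1$, it follows from the fourth-moment bound $p_j(1-p_j)\le\min\{1,C\bar d^{\,2}/(j-\bar d)^4\}$.

The sorted degree sequences of two independent samples are at $\ell_1$ distance $\sum_j|n_j-n_j'|$, whose mean is thus at most $C\sqrt N$. So there is a fixed nonincreasing sequence, bounded by~$\Delta$ and with sum~$\ell N$, whose mean distance to the sorted degrees is at most $C\sqrt N$. Let $D^*$ be the design that Lemma~\ref{LemExist} associates with it. Note that $m\Delta\le\sqrt N$, and that one more tuple moves the sorted degrees by at most~$\ell$. For general~$N'$, the distance $\delta$ between the sorted degrees and those of~$D^*$ therefore satisfies
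\begin{equation}
\label{Edelta}
\E[\delta]\le C(\sqrt N+|N'-N|).
\end{equation}

\emph{Step 2: overlaps.} Order each tuple at random, and condition on degrees that are all at most~$\Delta$. The sample is then uniform among the $N'\times\ell$ arrays that have these degrees and no repetition within a row. We claim that, given the contents of at most three cells, another cell contains~$u$ with probability at most $d_u/N'$. Indeed, take an array with $u$ in that cell. There are at least $\ell N'-3-2\ell\Delta\ge N'$ unconstrained cells with which it can be exchanged without creating a repetition. Conversely, each array arises from at most $d_u$ such exchanges. This proves the claim. Applying it to four cells in turn, we obtain, conditionally on the degrees,
$$
\E[w_v]\le\ell^4N'^2\sum_u\frac{d_v^2d_u^2}{N'^4}\le C\rho\,d_v\le m^{-4}d_v.
$$
After relabelling the indices, Proposition~\ref{PropBlocks} applies conditionally on the degrees, with a constant~$c$ that depends neither on them nor on~$N'$. We average using~(\ref{Edelta}), Jensen's inequality and $m\Delta/\sqrt N\le C\rho^{1/4}$. This gives
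\begin{equation}
\label{wr}
\dK\big(S_{N'}^{\rm w},S(D^*)+c(N'-N^*)\big)\le C\rho^{1/8}\Big(1+\frac{|N'-N|}{\sqrt N}\Big).
\end{equation}

\emph{Step 3: sampling without replacement.} Condition on the data, and put $L:=\binom n\ell$, so that $N'/L\le C\rho$. From a sample drawn with replacement, keep the distinct tuples and complete them with uniformly chosen unused ones. Then $S_{N'}^{\rm w}-S_{N'}^{\rm wo}=\sum_Ia_Ih(X_I)$, where the integers $a_I$ are exchangeable and sum to zero. The sum $\sum_Ia_I^2$ is the number of ordered pairs of equal draws, so $\E[a_I^2]\le(N'/L)^2$. Hence, for all real numbers~$y_I$,
$$
\Prob[a_I\ne0]\le(N'/L)^2\qquad\textrm{and}\qquad\E\Big[\Big(\sum_Ia_Iy_I\Big)^2\Big]\le2(N'/L)^2\sum_Iy_I^2.
$$
Let $\xi$ be the value of $h$ at a uniformly chosen tuple, and let $\tau:=\inf\{s>0:N'\V(\xi/s)\le m\}$. Center the values $h(X_I)$ at a median of~$\xi$ and truncate them at~$\tau$, as in the proof of Lemma~\ref{LemRare}. We obtain $\Prob[|S_{N'}^{\rm w}-S_{N'}^{\rm wo}|>\tau]\le CmN'/L$. If $\tau>0$, then also $Q(S_{N'}^{\rm w}/\tau)\le Cm^{-1/2}$. By~(\ref{smooth}), the two sums are within Kolmogorov distance $C\rho^{1/8}$. Thus (\ref{wr}) holds for $S_{N'}^{\rm wo}$ as well.

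\emph{Step 4: Bernoulli sampling.} Given its size $\hat N\sim{\rm Bin}(L,N/L)$, a Bernoulli sample is a sample without replacement. We have $\E[|\hat N-N|]\le\sqrt N$ and $\Prob[|\hat N-N|>N/2]\le4/N$, and the total variation distance between $\hat N$ and~$\Pi$ is at most~$N/L$. Averaging over~$\hat N$ yields
$$
\dK\big(S_N^{\rm B},S(D^*)+c(\Pi-N^*)\big)\le C\rho^{1/8}.
$$
Comparing with~(\ref{wr}) for $N'=N$ gives the inequality in the theorem. The first claim follows from Arak's bound, since $S(D^*)$ is a sum of $m$ i.i.d.\ variables and $c\Pi$ is infinitely divisible.
\cqfd

The bound tends to zero as soon as $N\to\infty$ and $N=o(n^2)$, however slowly $N$ grows. In this range, and for every kernel, sampling with and without replacement are equivalent, while Bernoulli sampling only adds an independent centered noise. This agrees with the ranking of the three schemes observed numerically in~\cite{DP}.

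\section{Three illustrations}
\label{secEx}

We close with examples that show the role of each condition on the design.

\emph{The ratio $\Delta^2/N$ must be small.} Let $h(x_1,x_2)=x_1x_2$, with standard normal data. Take $d\ge2$ and $n=q(d+1)$ with $q$ even. Let $D$ consist of $q$ disjoint cliques on $d+1$ indices, and let $D'$ be a $d$-regular bipartite graph on the same $n$ indices. Changing the signs of the observations on one side shows that $\Prob[S(D')\le0]=1/2$. On the other hand, $2S(D)/d$ is a sum of $q$ independent copies of $\chi_1^2-\chi_d^2/d$, where the two chi-square variables are independent. This summand has mean zero, variance $\sigma^2=2+2/d$ and third cumulant $\kappa=8-8/d^2\ge6$. Uniformly in~$d$, its fourth moment is bounded and its characteristic function has modulus at most $(1+4t^2)^{-1/4}$. The one-term Edgeworth expansion (\cite{Petrov}, Chapter~VI) therefore gives, uniformly in~$d$,
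$$
\Prob[S(D)\le0]=\frac12+\frac\kappa{6\sigma^3\sqrt{2\pi q}}+O\Big(\frac1q\Big).
$$
Since $d^2/N\le2/q$, the distance $\dK(U(D),U(D'))$ is at least a positive constant times $(d^2/N)^{1/2}$, for all $d\ge2$ and all even $q$ above an absolute constant. In particular, it does not tend to zero when such a $q$ is fixed and $d\to\infty$.

\emph{Overlaps must be rare.} Keep the same kernel and data. Let $D$ be a cycle on an even number $n$ of indices, and let $D'$ be a perfect matching with each pair listed twice. All degrees equal two, yet $S(D)/\sqrt n$ and $S(D')/\sqrt n$ have normal limits with variances one and two.

\emph{The range $N=o(n^2)$ cannot be extended to $N$ of order~$n^2$.} For any $\ell\ge2$, sample with replacement, with $\ell(\ell-1)N/n^2\to\lambda\in(0,\infty)$. As in~\cite{BMM}, let the observations be Bernoulli with mean~$1/n$, and take
$$
h(x_1,\ldots,x_\ell)=\frac n{\ell N}\sum_{i=1}^\ell x_i+3\,\I\Big[\sum_{i=1}^\ell x_i\ge2\Big].
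$$
The number of observations equal to one converges to a Poisson variable~$K$ with mean one, and each of them has degree $(1+o_{\rm P}(1))\ell N/n$. Hence $S_N^{\rm w}$ converges in law to $K+3K'$, where $K'$, given~$K$, is Poisson with mean $\lambda\binom K2$. This limit gives masses $p_0=p_1=e^{-1}$ and $p_2=e^{-1-\lambda}/2$ to $0$, $1$ and~$2$. An infinitely divisible law on the nonnegative integers with $p_0>0$ is compound Poisson, and so satisfies $2p_0p_2\ge p_1^2$. The limit is therefore not infinitely divisible.

The first example shows that the best exponent in Theorem~\ref{TheorMain}, for $\ell=2$, lies between $1/8$ and~$1/2$. We have not determined its value.

\end{document}
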